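\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{rul}{Rule}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Rreg}{R_{\mathrm{reg}}}

\title{Nonregular designs beyond the Griesmer bound:\\
the maximum resolution of a fixed fraction with many factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonregular two-level designs, such as those built from quaternary codes,
often have a higher generalized resolution than regular designs of the same
size. This paper determines, asymptotically in $k$, how large this advantage
can be for a $2^{-k}$ fraction with $m\ge k^22^{k+1}$ factors. In this range
the maximum resolution among all designs is shown to lie within
$O(k/\log k)$ of the Bierbrauer--Friedman bound $2^{k-1}m/(2^k-1)$. It
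therefore exceeds the maximum resolution of regular designs by
$(1/4+o(1))k$ for almost all such $m$, and by $(1/2+o(1))k$ for the most
favorable $m$. In particular, for every large $k$ there are $2^{-k}$
fractions, and resilient functions with $k$ output bits, of arbitrarily high
strength that violate the Griesmer bound. The values of $k$ needed by the
construction are far beyond practical sizes.
\end{abstract}

\section{Introduction}

An experimenter who cannot afford all $2^m$ level combinations of $m$
two-level factors runs a fraction of them, say $2^{m-k}$. The first
criterion for choosing the fraction is its resolution, which measures how
well effects of low order are kept apart. The basic question is how high the
resolution can be for given $m$ and $k$.

For regular designs, which are specified by defining relations, the answer
is known when $k$ is fixed and $m$ is large. Their defining words form a
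linear code, so they obey the bound of Griesmer (1960), and this bound is
eventually attained [Solomon and Stiffler (1965), Baumert and McEliece
(1973)]. The optimum is periodic in $m$; see Chen and Wu (1991). Nonregular
designs are compared by the generalized resolution of Deng and Tang (1999).
They obey a weaker bound due to Friedman (1992) and Bierbrauer (1995), with
a refinement for even strength in Bierbrauer, Gopalakrishnan and Stinson
(1996). The resolutions allowed by the Griesmer bound and by these bounds
can differ by about $k/2$.

Quaternary code (QC) designs, introduced by Xu and Wong (2007), have been
the main source of good nonregular designs of a fixed fraction. Phoa and Xu
(2009) treated $k=2$ and asked whether their designs have maximum resolution
among all designs. Zhang et al.\ (2011) treated $k=3,4$. Phoa (2012) treated
$k=6$ and obtained periodic families of high resolution. The family
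exhibited there meets the Griesmer bound with equality (Example~\ref{ex1}
below), so for large $m$ it gains less than one unit over regular designs.
This raises the question of whether the Griesmer bound also governs
nonregular designs of a fixed fraction and, if not, how much can be gained.

The same question arises in the bit extraction problem of Chor et al.\
(1985), where a partition of the full factorial into designs of high
resolution is called a resilient function. Stinson and Massey (1995) used
Kerdock codes to show that nonlinear resilient functions can beat linear
ones. In their examples $k$ grows with $m$, and the Griesmer bound still
holds. Nonlinear codes do violate that bound, by Levenshtein's construction
from Hadamard matrices [MacWilliams and Sloane (1977), Chapter 2], but such
codes have no duals and so give no designs of high resolution. We know of no
earlier $2^{m-k}$ design that violates it.

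This paper shows that the bound of Bierbrauer and Friedman is correct to
within $O(k/\log k)$ for every $m\ge k^22^{k+1}$. As $k\to\infty$, the best
nonregular designs in this range therefore gain $(1/4+o(1))k$ units of
resolution for almost all $m$, and the largest gain is $(1/2+o(1))k$. The
idea is as follows. A regular design of resolution $d$ pays one extra factor
for each binary digit $1$ of $-d$ modulo $2^{k-1}$. A Hamming code over a
suitable field of odd order allows a whole block of digits, of length
proportional to $\log k$, to be paid for with eleven factors.

Section~\ref{sec2} fixes notation and introduces schemes, in which a column
may be used a negative number of times. Section~\ref{sec3} gives rules for
building schemes. Section~\ref{sec4} turns schemes into designs and states
the main results, Theorems~\ref{th3} and~\ref{th4}. Section~\ref{sec5} is a
summary, and the proofs are collected in Section~\ref{sec6}.

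\section{Definitions and notation}\label{sec2}

Write $Z_q$ for the integers modulo $q$. A \emph{binary space} is a finite
vector space over $Z_2$. For $\xi\in Z_2^m$ and $s\subseteq\{1,\dots,m\}$,
let $\chi_s(\xi)=(-1)^{\sum_{i\in s}\xi_i}$, and call $|s|$ the
\emph{length} of the character $\chi_s$. All implied constants are absolute.

A \emph{$2^{m-k}$ design} $D$ is a list of $2^{m-k}$ points of $Z_2^m$, with
repetitions allowed. The aliasing index $\rho(s)$ is the absolute value of
the mean of $\chi_s$ over $D$. The \emph{resolution} $r$ of $D$ is the least
size of a nonempty $s$ with $\rho(s)>0$. Its \emph{generalized resolution}
is $r+1-\max_{|s|=r}\rho(s)$, which lies in $[r,r+1)$. Let $R(m,k)$ be the
largest generalized resolution of a $2^{m-k}$ design, and let $\Rreg(m,k)$
be the largest resolution of a regular one.

A design of resolution at least $d$ is an orthogonal array of strength
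$d-1$. By the Bierbrauer--Friedman bound it has at least $2^m(1-m/(2d))$
runs. For a $2^{m-k}$ design this says
\begin{equation}\label{bf}
m\ge 2d(1-2^{-k}),\qquad\text{that is,}\qquad
d\le B(m,k):=\frac{2^{k-1}m}{2^k-1}.
\end{equation}
For a regular design, write $2d=T2^k-S$ with $0\le S<2^k$, and let
$\sigma_k(d)$ be the number of ones in the binary expansion of $S$. This is
also the number of ones in $(-d)\bmod 2^{k-1}$. Since
$\sum_{i\ge1}\lfloor S/2^i\rfloor=S-\sigma_k(d)$, the Griesmer bound reads
\begin{equation}\label{gr}
m\ge\sum_{i=0}^{k-1}\Bigl\lceil\frac d{2^i}\Bigr\rceil
=2d-T+\sigma_k(d)=2d(1-2^{-k})+\sigma_k(d)-\frac S{2^k}.
\end{equation}

\begin{example}\label{ex1}
Theorem 4 and Example 4 of Phoa (2012) give QC designs with $k=6$,
$m=14+126t$ and resolution $d=6+64t$. The sum in \eqref{gr} is
$6+3+2+1+1+1+126t$, which equals $m$.
\end{example}

Let $Z$ be a binary space. A map $\Phi:Z_2^n\to Z$ has \emph{resolution at
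least $d$} if, for every nontrivial character $\varphi$ of $Z$, the function
$\varphi\circ\Phi$ is a linear combination of characters of length at least
$d$. Suppose that $d\ge1$ and $|Z|=2^k$. The indicator of $\Phi^{-1}(z)$ is
$2^{-k}\sum_\varphi\varphi(z)\,\varphi\circ\Phi$. Hence every fiber of
$\Phi$ is a $2^{n-k}$ design with distinct runs and resolution at least $d$.
In other words, $\Phi$ is a $(d-1)$-resilient function.

Let $X$ be a binary space and $A$ an integer-valued function on $X$. We
regard $A$ as the operator $(Af)(x)=\sum_vA(v)f(x+v)$ on complex functions
on $X$. Each character $\alpha$ of $X$ is an eigenfunction, with eigenvalue
$\sum_vA(v)\alpha(v)$. A function is \emph{admissible} if it is a linear
combination of characters with nonnegative eigenvalues.

Let $G$ be a finite abelian group. A \emph{$G$-scheme} is a triple
$(X,A,F)$, with $F:X\to G$, such that every function of $F(x)$ is
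admissible. It suffices to check this for the characters of $G$, or for the
indicators of its elements. The \emph{total} $S$ of the scheme and its
\emph{load} $g(x)$ at a point $x$ are
\[
S=\sum_{v\in X}A(v),\qquad g(x)=\sum_{v:\,F(x+v)=F(x)}A(v).
\]
Constants are admissible, so $S\ge0$. Let $\bar g$ be the mean of $g$ over
$X$, and call $\Delta=\bar g-S/|G|$ the \emph{excess}. The \emph{size} of
the scheme is the largest of $\|A\|=\sum_v|A(v)|$, $\dim X$ and $|G|$. All
loads and eigenvalues are at most $\|A\|$ in absolute value.

One may think of $A(v)$ as the number of copies of the column $v$ deleted
from a large design. The total will determine the residue of $2d$, and the
largest load will replace $\sigma_k(d)$ in \eqref{gr}.

On a product of binary spaces, an operator on one factor acts with the other
coordinates held fixed. If $y\in Y$ is a coordinate, $J_y$ denotes summation
over $y$. Its eigenvalue is $|Y|$ on characters that do not involve $y$, and
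$0$ on the others. The load is additive in $A$. The contribution of $J_y$ to
the load at a point is the number of values of $y$ that give the same value
of $F$ as that point.

\section{Some rules and a theorem on schemes}\label{sec3}

The first rule treats the binary digits of the total one at a time.

\begin{rul}\label{r1}
Let $U=\sum_{i\in I}2^i$, where $I$ is a finite set of nonnegative integers.
For every $G$ there is a $G$-scheme with total $U$, with $\|A\|\le U$ and
$\dim X\le U$, and with excess at most
$\sum_{i\in I}(2^i\bmod|G|)/2^i$. Any two $G$-schemes can be added. Their
totals, excesses and dimensions then add, and $\|A\|$ is subadditive.
\end{rul}

When $G$ is a binary space, multiples of $|G|$ can be removed from the
total.

\begin{rul}\label{r2}
Let $Z$ be a binary space and let $S,u\ge0$ be integers. A $Z$-scheme with
total $S+u|Z|$ yields a $Z$-scheme with total $S$ whose mean load and
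largest load are both smaller by $u$. The norm $\|A\|$ grows by at most
$u|Z|$, and the dimension grows by $\dim Z$.
\end{rul}

The next rule is the source of the gain. It multiplies the total by an odd
prime, and so changes many binary digits at once.

\begin{rul}\label{r3}
Let $q$ be a prime. A $Z_q$-scheme with total $U$ and excess $\Delta$ yields
a $Z_q^2$-scheme with total $qU$ and excess $(q+1)\Delta$. The norm and the
dimension grow by factors of at most $q+2$.
\end{rul}

Rule~\ref{r4} leads back from an arbitrary group to a binary space.

\begin{rul}\label{r4}
Let $|G|\le N=2^b$ and $S\ge0$. A $G$-scheme with total $N^2+S$ and excess
$\Delta$ yields a $Z_2^b$-scheme with total $S$ and mean load at most
$\Delta+S/|G|+3$. The norm grows by at most $3N^3$, and the dimension grows
by $4b$.
\end{rul}

Call a pair of integers $b>a\ge1$ \emph{good} if there is an odd prime $q$
with
\begin{equation}\label{good}
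2^{b-1}<q^2<2^b\qquad\text{and}\qquad (q+1)(b-a)(2^a\bmod q)\le2^a.
\end{equation}
For a good pair, the four rules produce any pattern of $b-a$ consecutive
digits with bounded mean load.

\begin{theorem}\label{th1}
\textup{(a)} Let $(a,b)$ be good, and let $S$ be a multiple of $2^a$ with
$0\le S<2^b$. There is a $Z_2^b$-scheme with total $S$, mean load at most
$8$ and size at most $2^{3b+3}$.

\textup{(b)} For every sufficiently large $a$ there is a good pair $(a,b)$
with $a/100\le b-a\le a$.
\end{theorem}

\begin{example}\label{ex2}
We have $2^{37}-1=223\,q$, where $q=616318177$ is prime and
$2^{58}<q^2<2^{59}$. Thus $2^{37}\bmod q=1$ and $22(q+1)<2^{37}$, so
$(37,59)$ is good. Any pattern of $22$ digits is obtained with mean load at
most $8$.
\end{example}

The number of factors of a design will depend on the largest load. The last
rule of this section brings the largest load close to the mean.

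\begin{rul}\label{r5}
Let $Z$ be a binary space, $c\ge0$ an integer and $M\ge2$ a power of $2$.
Suppose that a $Z$-scheme has total $S$, mean load at most $c$ and size at
most $M$. Then, for some nonzero binary space $\Gamma$, there is a
$\Gamma$-scheme with total $S+2M^3$, all loads at most $c+3$ and size at
most $(2M)^{18}$.
\end{rul}

\section{Application to designs of a fixed fraction}\label{sec4}

A \emph{component} of rank $h$, total $S\ge0$, multiplicity $t\ge1$ and cost
$c$ is a map $Z_2^n\to Z_2^h$ of resolution at least $d$, where all the
parameters are integers and
\[
2d=t2^h-S,\qquad n=2d-t+c.
\]
With $n=d=0$ we get the \emph{trivial component} of rank $h$. It has total
$2^h$, multiplicity $1$ and cost $1$. Components are assembled as follows.

\begin{rul}\label{r6}
Take components of ranks at most $k$, with totals $S_i$, multiplicities
$t_i$ and costs $c_i$. If $T$ and $d$ are integers with $T\ge\sum t_i$ and
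$2d=T2^k-\sum S_i$, then there is a map $Z_2^m\to Z_2^k$ of resolution at
least $d$ with $m=2d-T+\sum c_i$. It is linear if all the components are
trivial.
\end{rul}

With trivial components alone, this is the construction of Solomon and
Stiffler (1965). It shows that regular designs attain \eqref{gr} whenever
$d\ge k2^{k-1}$. To do better, we need components whose cost is less than
the number of ones in their total.

A \emph{level subgraph of degree $\nu$} for a map $\Phi$ on $Z_2^n$ is a
spanning $\nu$-regular subgraph of the $n$-cube such that $\Phi$ has the
same value at both ends of each edge. The next rule adapts the splitting
construction of Fon-Der-Flaass (2007) for perfect colorings; see also Krotov
(2020), Proposition 4, and Bespalov et al.\ (2021). We prove it because our
maps need not be perfect colorings.

\begin{rul}\label{r7}
Let $\Phi:Z_2^n\to Z$ have resolution at least $d$, where $n<2d$.

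\textup{(a)} There is a map $Z_2^{n+2d}\to Z\times Z_2$ of resolution at
least $2d$.

\textup{(b)} If $\Phi$ has a level subgraph of degree $\nu\ge1$, there is a
map $Z_2^{n+2d-1}\to Z\times Z_2$ of resolution at least $2d$ with a level
subgraph of degree $\nu-1$.
\end{rul}

Repeated use of Rule~\ref{r7} turns a scheme into a component. The digits of
the total are shifted but otherwise unchanged.

\begin{theorem}\label{th2}
Let $h,\kappa\ge1$ and $0\le c\le\kappa$ be integers. Suppose that a
$Z_2^h$-scheme has even total $S$, all loads at most $c$ and
$\|A\|\le\kappa$. Then for every $j\ge3\kappa$ there is a component of rank
$h+j$, total $2^jS$, multiplicity $3\kappa+1$ and cost $c$.
\end{theorem}

Applying Theorem~\ref{th1}(a), Rule~\ref{r5} with $M=2^{3b+3}$, and
Theorem~\ref{th2} in turn gives the components we need.

\begin{corollary}\label{co1}
Let $(a,b)$ be good and put $\kappa=2^{54b+72}$. For every multiple $S$ of
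$2^a$ with $0\le S<2^b$ and every $j\ge3\kappa$, there is a component of
rank at most $j+\log_2\kappa$, total $2^j(S+2^{9b+10})$, multiplicity
$3\kappa+1$ and cost $11$.
\end{corollary}

\begin{example}\label{ex3}
Continue Example~\ref{ex2} with $S=2^{59}-2^{37}$, $\kappa=2^{3258}$ and
$j=3\kappa$. The total $S'$ of the component has $23$ ones. For
$k\ge4\kappa$ and $T>3\kappa$, put $2d=T2^k-S'$. Rule~\ref{r6} gives a
$2^{-k}$ fraction of resolution at least $d$ with $2d-T+11$ factors. By
\eqref{gr}, a regular one needs $2d-T+23$ factors. This violation of the
Griesmer bound does not use Theorem~\ref{th1}(b).
\end{example}

Covering nearly all the digits of $-2d$ by such components gives the main
result.

\begin{theorem}\label{th3}
There is an absolute constant $C$ with the following property. For all
integers $k\ge2$ and $d\ge k^22^{k-1}$, there is a map $Z_2^m\to Z_2^k$ of
resolution at least $d$ with
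\[
m\le 2d(1-2^{-k})+\frac{Ck}{\log k}.
\]
Thus the full factorial in $m$ factors splits into $2^k$ designs of equal
size, each of resolution at least $d$.
\end{theorem}

By \eqref{bf}, the first term cannot be lowered. If
$d\equiv1\pmod{2^{k-1}}$, then $\sigma_k(d)=k-1$. For such $d$,
Theorem~\ref{th3} saves $k-O(k/\log k)$ factors over every regular design,
and the same number of input bits over every linear resilient function. In
terms of resolution the result is as follows.

\begin{theorem}\label{th4}
Let $k\ge2$, and let $\mathcal I$ be any set of $2^k-1$ consecutive
integers, all at least $k^22^{k+1}$.

\textup{(a)} For every $m\ge k^22^{k+1}$,
\[
B(m,k)-O(k/\log k)\le R(m,k)<B(m,k)+1.
\]

\textup{(b)} The maximum of $R(m,k)-\Rreg(m,k)$ over $m\in\mathcal I$ is
$k/2+O(k/\log k)$.

\textup{(c)} We have $R(m,k)-\Rreg(m,k)=k/4+O(k/\log k)$ for all
$m\in\mathcal I$ outside a subset whose proportion tends to $0$ as
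$k\to\infty$, uniformly in $\mathcal I$.
\end{theorem}

\section{Summary}\label{sec5}

For a $2^{-k}$ fraction with at least $k^22^{k+1}$ factors, the maximum
resolution among all two-level designs has been determined to within
$O(k/\log k)$. This is accurate enough to give, asymptotically in $k$, both
the typical and the largest advantage of nonregular designs over regular
ones. The digit sum in the Griesmer bound is a restriction on regular
designs, and nonregular designs can avoid all but $O(k/\log k)$ of it.

As Example~\ref{ex3} shows, the construction gives no designs of practical
size. The least $k$ for which the Griesmer bound fails is not determined
here. Nor do we decide whether a QC design can violate it, or whether the
error $O(k/\log k)$ can be replaced by a constant.

\section{Proofs}\label{sec6}

\subsection{Proofs of Rules \ref{r1}, \ref{r2} and \ref{r3}}

The sum of two $G$-schemes is $(X_1\times X_2,A_1+A_2,F_1+F_2)$. A character
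of $G$ applied to $F_1(x_1)+F_2(x_2)$ is a product of two admissible
functions in separate variables, so it is admissible. The load is
$g_1(x_1)+g_2(x_2)$. Hence totals and excesses add.

It remains to prove Rule~\ref{r1} for $U=2^i$; for $U=0$ take a single point
and $A=0$. Let $X=Z_2^i$ and $A=J_x$, so that every function is admissible.
Let $F$ take all values as equally often as possible. Put $L=|G|$ and
$\eta=U\bmod L$. The load at $x$ is the size of the fiber containing $x$, so
\[
\bar g=\frac UL+\frac{\eta(L-\eta)}{LU}\le\frac UL+\frac\eta U.
\]

For Rule~\ref{r2}, take the space $X\times Z$, the operator $A-uJ_z$ and the
map $F(x)+z$. If $\varphi$ is a nontrivial character of $Z$, then $J_z$
annihilates $\varphi(z)$, so $\varphi(F(x))\varphi(z)$ is admissible.
Constants have eigenvalue $S\ge0$. The load at $(x,z)$ is $g(x)-u$.

For Rule~\ref{r3}, let $h_0,\dots,h_q$ span the $q+1$ lines through the
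origin of $Z_q^2$. These vectors form the parity check matrix of a Hamming
code. On $X^{q+1}$ put
\[
A'=A_0+\dots+A_q-U\,\mathrm{Id},\qquad
F'(x_0,\dots,x_q)=\sum_{i=0}^qF(x_i)h_i,
\]
where $A_i$ is $A$ acting on $x_i$. For a character $\varphi$ of $Z_q^2$,
the function $\varphi\circ F'$ is the product of the admissible functions
$\varphi(F(x_i)h_i)$. Since $q$ is prime, $\varphi$ is trivial on at least
one of the lines. The corresponding factor is constant and has eigenvalue
$U$, which offsets $-U\,\mathrm{Id}$. So $\varphi\circ F'$ is admissible.

The total is $qU$, and the load is $\sum_ig(x_i)-U$. The mean load is
\[
(q+1)\Bigl(\frac Uq+\Delta\Bigr)-U=\frac{qU}{q^2}+(q+1)\Delta.
\]
The bound on the norm follows from $U\le\|A\|$.

\subsection{Proof of Rule \ref{r4}}

Put $Z=Z_2^b$, $K=N^2$, $L=|G|$ and $\mu=\lfloor K/L\rfloor$. Split a binary
space $Y$ of order $K$ into sets $Y_0$ and $Y_1$ with $|Y_0|=\mu L$. Then
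$|Y_1|<L\le N$. Choose a map $p:Y_0\to G$ that takes each value $\mu$ times,
and injections $\iota:G\to Z$ and $w:Y_1\to Z$. On $X\times Y\times Z$ put
\[
A'=A-J_y+J_yJ_z,\qquad
F'(x,y,z)=
\begin{cases}
\iota(F(x)+p(y))+z,&y\in Y_0,\\
\iota(F(x))+w(y),&y\in Y_1.
\end{cases}
\]
The total is $S+KN$.

Let $f$ be a function of $F'$, and let $\alpha(x)\beta(y)\gamma(z)$ be a
character that occurs in $f$. For fixed $y$ and $z$, $f$ is a function of
$F(x)$, so $\alpha$ has a nonnegative eigenvalue under $A$. The eigenvalue
of $-J_y+J_yJ_z$ is $0$ if $\beta\ne1$, and $K(N-1)$ if $\beta=\gamma=1$.

In the remaining case $\beta=1\ne\gamma$, that eigenvalue is $-K$, and
$\alpha\gamma$ occurs in $J_yf$. The sum of $f$ over $Y_0$ depends on $z$
alone, and its sum over $Y_1$ depends on $x$ alone. Since $\gamma\ne1$, this
forces $\alpha=1$. The eigenvalue under $A'$ is then $(K+S)-K\ge0$. Hence we
have a scheme.

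We now bound the three contributions to the mean load. The operator $A$
contributes $g(x)$, whose mean is $(K+S)/L+\Delta$. The operator $J_y$
contributes at least $\mu$ when $y\in Y_0$, and a positive amount otherwise.
Its mean contribution is therefore at least
\[
\mu-\mu|Y_1|/K\ge K/L-2.
\]
The operator $J_yJ_z$ contributes $|Y_0|$, plus $N$ if
$F'(x,y,z)\in\iota(F(x))+w(Y_1)$. For $y\in Y_0$ and uniform $z$, this event
has probability $|Y_1|/N$, and the mean contribution is $K$. For $y\in Y_1$
the contribution is at most $K+N$. Its overall mean is thus at most
$K+N|Y_1|/K\le K+1$.

Altogether, the mean load is at most $\Delta+S/L+K+3$. Now apply
Rule~\ref{r2} with $u=K$. The norm has grown by at most $K+2KN\le3N^3$, and
the dimension by $4b$.

\subsection{Proof of Theorem \ref{th1}}

(a) Let $q$ satisfy \eqref{good}, and put $N=2^b$ and $\eta=2^a\bmod q$.
Choose $U$ with $0\le U<N$ and $qU\equiv S\pmod N$. Then $2^a$ divides $U$.
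For $i\ge a$ we have $2^i\bmod q\le2^{i-a}\eta$. So Rule~\ref{r1} gives a
$Z_q$-scheme with total $U$ and excess at most $(b-a)\eta/2^a$. By
Rule~\ref{r3} and \eqref{good}, there is a $Z_q^2$-scheme with total $qU$
and excess at most $1$. Its norm and dimension are at most
$(q+2)N\le N^2$.

The number $U'=N^2+S-qU$ is a multiple of $N$ with $0\le U'\le2N^2$.
Rule~\ref{r1} gives a $Z_q^2$-scheme with total $U'$ and excess at most
$\sum_{i\ge b}q^2/2^i\le2$. The sum of the two schemes has total $N^2+S$,
excess at most $3$, and norm and dimension at most $3N^2$. Since $S/q^2<2$,
Rule~\ref{r4} gives mean load at most $3+2+3=8$ and size at most $8N^3$.

(b) Let $\Lambda$ be the von Mangoldt function. Theorem 9 of Granville and
Ramar\'e (1996), with their parameter $k$ equal to $2$, gives
\begin{equation}\label{exp}
\sum_{y<n\le2y}\Lambda(n)e^{2\pi iv/n}
=O\bigl(y\,(v\,y^{-5/2})^{1/12}(\log16y)^{11/4}\bigr)
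\qquad\text{for }1\le y\le v^{3/5}/5.
\end{equation}
Put $x=2^a$, $\delta=1/200$, $y=x^{1/2+\delta}$ and
$H=\lfloor x^{4\delta}\rfloor$. For large $a$, \eqref{exp} applies to
$v=ux$ with $1\le u\le H$, and then
$(v\,y^{-5/2})^{1/12}\le x^{-1/48+\delta/8}$. Write $\{\cdot\}$ for the
fractional part. The Erd\H{o}s--Tur\'an inequality, with weights
$\Lambda(n)$, gives
\[
\sum_{\substack{y<n\le2y\\ \{x/n\}<x^{-3\delta}}}\Lambda(n)
=x^{-3\delta}\sum_{y<n\le2y}\Lambda(n)
+O\bigl(yx^{-4\delta}+yx^{-1/48+\delta/8}\log^4x\bigr).
\]
The main term is asymptotic to $yx^{-3\delta}$. It dominates the error,
because $3\delta<1/48-\delta/8$. It also dominates the contribution
$O(\sqrt y\log y)$ of proper prime powers. So there is a prime $q\in(y,2y]$
with $2^a\bmod q<qx^{-3\delta}$.

Define $b$ by $2^{b-1}<q^2<2^b$. For large $a$ we have
$a/100\le b-a\le a/100+3\le a$, and
\[
(q+1)(b-a)(2^a\bmod q)\le2aq^2x^{-3\delta}\le8a\,x^{1-\delta}\le x.
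\]

\subsection{Proof of Rule \ref{r5}}

We use many translates of the given scheme, and add a few special points to
compensate for the differences between their loads.

Put $\tau=2M^3$. Let $E$, $P$ and $W$ be binary spaces of orders $\tau$,
$8\tau$ and $M$. Choose $v_i\in X$, for $i\in E$, independently and
uniformly. Since $|g|\le M$, Hoeffding's inequality shows that, for fixed
$x$, the mean of $g(x+v_i)$ over $i$ exceeds $c+1$ with probability at most
$\exp(-\tau/(2M^2))=e^{-M}$. As $|X|\le2^M$, we can fix the $v_i$ so that
this happens for no $x$.

For each $x$, the integers $M+c+1-g(x+v_i)$ are then nonnegative and have
sum at least $M\tau$. So there is a map $\theta_x:E\times W\to E$ whose
fiber sizes $n_i(x)=|\theta_x^{-1}(i)|$ satisfy
\begin{equation}\label{ni}
n_i(x)\le M+c+1-g(x+v_i).
\end{equation}

Put $\Gamma=Z\times E\times P$, and let $\Omega$ be a binary space of order
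$4\tau|\Gamma|$. Let $\Gamma^*$ be the set of elements of $\Gamma$ with
nonzero $P$-coordinate. Since $(4\tau+1)(1-1/(8\tau))\ge4\tau$, there is a
map $\gamma:\Omega\setminus\{0\}\to\Gamma^*$ that takes each value at most
$4\tau+1$ times.

Put $Y=\Omega\times\Gamma\times W$. The new space is
$X\times Y\times\Omega\times E$, with points $(x,y,\omega,e)$, where
$y=(\omega_0,o,w)$. The new operator is
\[
A'=A+J_y+J_\omega+J_e.
\]
Call a point \emph{ordinary} if $\omega\ne\omega_0$, and \emph{special}
otherwise. Define a map $F'$ into $\Gamma$ as follows.
\begin{itemize}
\item At an ordinary point, write $o+\gamma(\omega+\omega_0)+(0,e,0)=(z,i,p)$
and put $F'=(F(x+v_i)+z,\,i,\,p)$.
\item At a special point, write $o=(z,i,p)$ and put
$F'=(z,\,\theta_x(i,w),\,p)$.
\end{itemize}

Split a function of $F'$ into its parts on the ordinary and on the special
points. For fixed $(y,\omega,e)$, the first part is either zero or a
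function of a translate of $F$. It is therefore admissible, since the three
operators $J$ have nonnegative eigenvalues. The second part does not depend
on $e$. On its characters $J_e$ has eigenvalue $\tau\ge\|A\|$, so it too is
admissible. Hence we have a scheme. Its total is $S+\tau+u|\Gamma|$, where
$u=|\Omega|M+4\tau$.

Consider a point at which $F'$ has $E$-coordinate $i$. The contributions to
its load are as follows.
\[
\begin{array}{l|cccc}
&A&J_y&J_\omega&J_e\\ \hline
\text{ordinary}&g(x+v_i)&(|\Omega|-1)M+n_i(x)&\le4\tau+1&1\\
\text{special}&\le M&(|\Omega|-1)M+n_i(x)&1&\tau
\end{array}
\]
To check the table, note that for fixed $x$ the map
$(z,i,p)\mapsto(F(x+v_i)+z,i,p)$ permutes $\Gamma$.

When $y$ varies, each pair $(\omega_0,w)$ with $\omega_0\ne\omega$ produces
every value exactly once as $o$ runs through $\Gamma$. The special points
produce a value with $E$-coordinate $i$ exactly $n_i(x)$ times.

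When $\omega$ varies, the single special point is the only point whose value
has the same $P$-coordinate as $o$. Every other value occurs at most
$4\tau+1$ times.

When $e$ varies, the values are distinct at ordinary points and constant at
special points.

By \eqref{ni}, an ordinary point has load at most $u+c+3$. A special point
has load at most $|\Omega|M+2M+\tau+c+2$, which is also at most $u+c+3$.
Rule~\ref{r2} now gives total $S+\tau$ and loads at most $c+3$.

Finally, $|\Gamma|\le2^5M^7$, $|\Omega|\le2^8M^{10}$ and
$|Y|\le2^{13}M^{18}$. The norm is at most $M+\tau+2|Y|+2|\Omega|$, and the
dimension is at most $M+\log_2(|Y||\Omega|\tau|\Gamma|)$. Both are at most
$(2M)^{18}$.

\subsection{Proofs of Rules \ref{r6} and \ref{r7}}

For Rule~\ref{r6}, let the $i$th component $\Phi_i$ have parameters
$n_i,d_i,h_i$. Identify its target with a subspace $V_i$ of $Z_2^k$, and
take trivial components to be zero maps. Form a matrix $Q$ in which each
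nonzero $w\in Z_2^k$ occurs as a column $T-\sum_{i:\,w\in V_i}t_i$ times.
Put
\[
\Phi(\xi_0,\xi_1,\xi_2,\dots)=Q\xi_0+\sum_{i\ge1}\Phi_i(\xi_i),
\]
where the vectors $\xi_i$ are disjoint sets of variables. The number of
variables is
\[
T(2^k-1)+\sum_i\bigl(n_i-t_i(2^{h_i}-1)\bigr)
=T(2^k-1)+\sum_i(c_i-S_i)=2d-T+\sum_ic_i.
\]
Let $\varphi$ be a nontrivial character, and let $I$ be the set of $i$ for
which it is nontrivial on $V_i$. The character $\varphi(Q\xi_0)$ has length
$T2^{k-1}-\sum_{i\in I}t_i2^{h_i-1}$. Each $i\in I$ adds at least
$d_i=t_i2^{h_i-1}-S_i/2$ to the length. So every character in
$\varphi\circ\Phi$ has length at least $T2^{k-1}-\sum_{i\in I}S_i/2\ge d$.

For Rule~\ref{r7}, take $\xi,\xi'\in Z_2^n$ and put $z=\xi+\xi'$. We use the
identity
\begin{equation}\label{gray}
(-1)^{\xi_l}\,\mathbf 1[z_l=\varepsilon]
=\tfrac12\bigl((-1)^{\xi_l}+(-1)^{\varepsilon+\xi'_l}\bigr),
\qquad\varepsilon\in Z_2,
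\end{equation}
whose right side contains only characters of length one. In both parts the
new map has the form $(\Phi(z),\psi)$. A character of length $s$ in $z$ has
length $2s$ in $(\xi,\xi')$. So it remains to examine the functions
$\varphi(\Phi(z))(-1)^\psi$, where $\varphi$ may be trivial.

(a) Add $2d-n$ variables $\zeta_l$, and put
$\psi=\sum_l\xi_l+\sum_l\zeta_l$. Split $\varphi(\Phi(z))(-1)^\psi$
according to the value of $z$. By \eqref{gray}, each part contains only
characters of length $n+(2d-n)=2d$.

(b) The level subgraph is regular and bipartite, so it has a perfect
matching by K\H{o}nig's theorem. Let $i(z)$ be the direction of the matching
edge at $z$. Add $2d-n-1$ variables $\zeta_l$, and put
\[
\psi=z_{i(z)}+\sum_{l\ne i(z)}\xi_l+\sum_l\zeta_l.
\]
Split $\varphi(\Phi(z))(-1)^\psi$ according to the matching edge that
contains $z$. On an edge of direction $i$, $\Phi$ is constant and each $z_l$
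with $l\ne i$ is fixed. By \eqref{gray}, the corresponding part contains
only characters of length $2+(n-1)+(2d-n-1)=2d$.

Consider one of the other $\nu-1$ edges of the level subgraph at $z$, and
let $l$ be its direction. Changing $\xi_l$ or changing $\xi'_l$ moves $z$ to
the same neighbor $z'$, and $l\ne i(z')$. The two moves therefore give
different values of $\psi$, so exactly one of them preserves the new map.
These moves form a level subgraph of degree $\nu-1$.

\subsection{Proof of Theorem \ref{th2}}

Put $Z=Z_2^h$ and $N=2^h$. Choose integers $\kappa(v)\ge|A(v)|$ with
$\sum_v\kappa(v)=\kappa$. Form a list of columns in $X\times Z$ that
consists of three groups:
\begin{enumerate}
\item for each $v\in X$, the column $(v,0)$ taken $\kappa(v)-A(v)$ times,
and each $(v,w)$ with $w\ne0$ taken $\kappa(v)$ times;
\item the column $(0,0)$ taken $2\kappa$ times;
\item each $(0,w)$ with $w\ne0$ taken $2\kappa+1$ times.
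\end{enumerate}
There are $n=(3\kappa+1)N-S-1$ columns. Since $S$ is even, $d=(n+1)/2$ is an
integer. For $\xi\in Z_2^n$, let $(x,z)$ be the linear combination of the
columns with coefficients $\xi$, and put $\Phi(\xi)=F(x)+z$.

Let $\varphi$ be a nontrivial character of $Z$. Then $\varphi\circ\Phi$ is a
linear combination of characters $\alpha(x)\varphi(z)$ in which $\alpha$ has
an eigenvalue $\lambda\ge0$. The sum of such a character over all the
columns is $-\lambda+2\kappa-(2\kappa+1)=-\lambda-1$. As a character of
$\xi$, it therefore has length $(n+\lambda+1)/2\ge d$. Thus $\Phi$ is a
component of rank $h$, total $S$, multiplicity $3\kappa+1$ and cost
$3\kappa$.

Changing the variable of a column $(v,w)$ preserves $\Phi$ exactly when
$w=F(x)+F(x+v)$. So the first group provides $\kappa-g(x)$ such edges at
$\xi$. Add to them the edges in the first $2\kappa-c+g(x)$ directions of the
second group. This number lies between $0$ and $2\kappa$, and it is the same
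at both ends of such an edge, because $x$ does not change. We obtain a level
subgraph of degree $3\kappa-c$.

Apply Rule~\ref{r7}(b) $3\kappa-c$ times, and then Rule~\ref{r7}(a)
$j-3\kappa+c$ times. The inequality $n<2d$ is preserved throughout. Each
step raises the rank by one, doubles $d$ and the total, and keeps the
multiplicity. A step of type (b) lowers $n-2d$, and hence the cost, by one.
A step of type (a) leaves the cost unchanged. The final cost is $c$.

\subsection{Proof of Theorem \ref{th3}}

Trivial components give $m\le2d(1-2^{-k})+k$. This settles any bounded range
of $k$, so let $k$ be large. Put $a=\lfloor(\log_2k)/250\rfloor$, take $b$
from Theorem~\ref{th1}(b), and put $\ell=b-a\ge a/100$. In
Corollary~\ref{co1} we then have $\kappa\le2^{108a+72}\le\sqrt k$.

We choose components one after another and keep track of the remainder
$D=-2d-\sum S_i$. At the start $D$ is even.

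First use at most $3\kappa+a$ trivial components, of ranks less than
$3\kappa+a$, to make $D$ divisible by $2^{3\kappa+a}$.

Next let $j=3\kappa,\,3\kappa+\ell,\,3\kappa+2\ell,\dots$, as long as
$j\le k-\log_2k$. At stage $j$ the remainder is divisible by $2^{j+a}$.
Apply Corollary~\ref{co1} with $S=(D/2^j)\bmod2^b$. The component has rank
at most $k$, and its total is congruent to $D$ modulo $2^{j+b}$. The new
remainder is thus divisible by $2^{j+b}=2^{(j+\ell)+a}$, as the next stage
requires.

Finally use at most $\log_2k$ trivial components, of ranks less than $k$, to
make $D$ divisible by $2^k$.

Now $T=-D/2^k$ is an integer with $2d=T2^k-\sum S_i$ and
$T\ge2d/2^k\ge k^2$. The multiplicities sum to $O(k^{3/2})$, which is at
most $T$ for large $k$. The costs sum to at most
\[
3\kappa+a+11\Bigl(\frac k\ell+1\Bigr)+\log_2k=O\Bigl(\frac k{\log k}\Bigr).
\]
Rule~\ref{r6} gives a map with
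$m=2d-T+\sum c_i\le2d(1-2^{-k})+O(k/\log k)$.

\subsection{Proof of Theorem \ref{th4}}

Write $B=B(m,k)$, so that $B\ge k^22^k$. Crossing a design with a full
factorial in further factors changes neither its fraction nor its
resolution. It therefore suffices to construct designs with at most $m$
factors.

(a) The upper bound follows from \eqref{bf}. For the lower bound, put
$c=\min(k,Ck/\log k)$ and $d=\lfloor B-c\rfloor\ge k^22^{k-1}$. By
Theorem~\ref{th3}, or by using trivial components, resolution $d$ is reached
with at most $2d(1-2^{-k})+c\le m$ factors.

For (b) and (c) we may assume that $k$ is large. By (a), it is enough to
estimate $B-\Rreg(m,k)$. Let $\sigma^-$ and $\sigma^+$ be the least and the
greatest values of $\sigma_k$ on the $k$ integers $\lfloor B\rfloor-i$,
$0\le i<k$. We claim that
\begin{equation}\label{reg}
\frac{\sigma^--1}2\le B-\Rreg(m,k)\le\frac{\sigma^+}2+2.
\end{equation}
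Indeed, $\sigma^+\le k-1$, so $d=\lfloor B-\sigma^+/2-1\rfloor$ is one of
these integers. For this $d$, the right side of \eqref{gr} is at most
$m-(1-2^{-k})(\sigma^++2)+\sigma^+\le m$, and a regular design attains it.
This proves the upper bound. It also shows, with \eqref{bf}, that
$\Rreg(m,k)$ is one of the $k$ integers. The lower bound now follows from
\eqref{gr}.

When $m$ increases by one, $B$ increases by an amount between $1/2$ and $1$.
Moreover, $B(m+2^k-1,k)=B(m,k)+2^{k-1}$. Hence, as $m$ runs through
$\mathcal I$, the number $\lfloor B\rfloor$ takes every residue modulo
$2^{k-1}$ once or twice.

(b) The right side of \eqref{reg} is at most $k/2+2$. Choose
$m\in\mathcal I$ with $\lfloor B\rfloor\equiv k\pmod{2^{k-1}}$. For
$1\le i\le k$, the number $2^{k-1}-i$ has at least
$k-1-\lceil\log_2k\rceil$ ones. For this $m$, the left side of \eqref{reg}
is therefore $k/2-O(\log k)$.

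(c) If $d$ is uniform modulo $2^{k-1}$, then $\sigma_k(d)$ is binomial with
parameters $k-1$ and $1/2$. By Hoeffding's inequality, it differs from
$(k-1)/2$ by more than $k^{2/3}$ with probability at most
$2\exp(-2k^{1/3})$. So $\sigma^-$ and $\sigma^+$ are both $k/2+O(k^{2/3})$,
except for a proportion $O(k\exp(-2k^{1/3}))$ of the $m\in\mathcal I$. For
the remaining $m$, \eqref{reg} gives $B-\Rreg(m,k)=k/4+O(k^{2/3})$.

\end{document}
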